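# PERCOLATION EXPONENTS AND THE NUMBER OF TESTS FOR MERGING HISTOGRAM MODES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Helmholtz method of Flenner, Hewer and Kenney rates a family of $q$ disjoint level set shapes in a two dimensional histogram by a multinomial tail bound multiplied by a number of tests. Let $\tau_q$ be the logarithm of the smallest multiplier that keeps the expected number of false alarms at most one. This quantity is determined, up to a power of $\log N$, by a two-arm probability of site percolation. Here $N$ is the number of bins, the sample size $M$ lies between $N$ and a fixed power of $N$, $q$ is at most a small constant times $N$, and families cover at most half of the bins. For six-connected bins and $M\ge N^{7/4}$ the result is $\tau_q=N^{3/4+o(1)}q^{1/4}$. By comparison, the multiplier previously proved valid has a logarithm of order $qN$, and the one used in practice has a logarithm of order $q\log N$. Families of siblings in the tree of shapes are analyzed for six-connected bins, bounded critical sampling rates, and $q=\lceil N^\theta\rceil$ with $0<\theta<91/96$. Their largest score is typically only $N^{3/4+o(1)}q^{19/91}$, yet their false alarm threshold is still $N^{3/4+o(1)}q^{1/4}$.

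*Key words and phrases.* Helmholtz principle, tree of shapes, number of false alarms, critical percolation.

## 1. Introduction.

A detector built on the Helmholtz principle multiplies a tail probability by a number of tests, and reports a structure when the product is below one [9]. If the candidates are fixed in advance, counting them gives a valid multiplier. If they are drawn from the level sets of the data, the right multiplier is much less clear. This paper estimates it for the families of shapes that arise when histogram modes are merged.

Flenner, Hewer and Kenney [10] search for modes among the shapes of the Fast Level Set Transform (FLST) [15]. Extending the rule of Cao et al. [5] for pairs, they give a family of $q$ disjoint shapes the number of false alarms
$$NFA=T_q\,e^{-MH_q},\qquad T_q=(M+1)^{q-1}\binom{|\mathcal R|}{q},\tag{1}$$
where $H_q$ is a relative entropy and $\mathcal R$ is the collection of connected sets without holes. They prove that this multiplier is valid. Since $|\mathcal R|$ is exponential in the number $N$ of bins, $\log T_q$ has order $qN$. Their algorithm replaces $|\mathcal R|$ by the number of rectangles, a choice supported by simulation. For polynomial sample sizes, $\log T_q$ then has order $q\log N$.

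Level sets of noise have been studied for related detectors. Coupier, Desolneux and Ycart [8] derive area thresholds for components of impulse noise. Patil and Taillie [18] scan the components of upper level sets, and Arias-Castro and Grimmett [2] analyze that scan by percolation methods. The statistic in [2] is the closest to the one considered here. However, it scores one component at a time, leaves holes unfilled, and is centered at the mean conditional on exceeding the threshold. In percolation theory, the lengths of critical interfaces are treated in [21, 11] and their enclosed areas in [6]. None of these works determines the multiplier in (1).

The main result, Theorem 3.1, gives bounds on the logarithm $\tau_q$ of the smallest valid multiplier that match up to a power of $\log N$. It assumes $N\le M\le N^A$, $q\le c_0N$, and that families cover at most half of the bins. For six-connected bins, or equivalently hexagonal bins, it yields
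$$\tau_q=N^{o(1)}\min\{N^{3/4}q^{1/4},\ q/\Delta^2\}.\tag{2}$$
Here $\Delta$ is the distance from the percolation threshold to the nearest tail probability of a Poisson variable with mean $M/N$. For the eight/four connectivity used in [10], the theorem also holds and gives power bounds, but their exponents are not identified.

The reason for (2) can be stated informally. The bins along the boundary of a shape are biased by about one standard deviation, while the bins inside are unbiased. The score of a noise shape is therefore about its squared perimeter divided by its area. At a critical level, a shape of diameter $s$ has perimeter about $s^{7/4}$ and area about $s^2$, and there is room for $q$ such shapes when $s=\sqrt{N/q}$. The harder task is to show that no other family does better. Because false alarms are counted in expectation, this must be shown outside an event of probability much smaller than $N^{-q}$.

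The merging rule of [10] examines only families of siblings in the tree. Theorem 4.1 measures the effect of this restriction for six-connected bins, bounded critical sampling rates, and $q=\lceil N^\theta\rceil$ with $0<\theta<91/96$. The exponent of $q$ in the typical largest score falls from $1/4$ to $19/91$. The exponent in the false alarm threshold does not fall.

All results are asymptotic. They concern the calibration of (1), and not the subsequent selection of maximal modes.

Section 2 sets out the model and the percolation estimates. Section 3 proves the main theorem, and Section 4 treats siblings. Two local lemmas are proved in the Appendix.

## 2. Preliminaries.

### 2.1. Level lines and shapes.

The bins are the points of $\Lambda=\{1,\dots,L\}^2$, and $N=L^2$. The boundary of $D=[1,L]^2$ is called the frame. Under the probability $P$, the histogram $h$ is formed from $M$ independent uniform samples. Write $k(G)=\sum_{x\in G}h(x)$. Fix $A>1$, and let
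$$N\le M\le N^A,\qquad \lambda=M/N,\qquad \ell=\lceil\log L\rceil .$$
Throughout, $L$ is large, and the positive constants $c,C$ may depend on $A$. Distances are in the maximum norm, and $B_r(x)$ is the closed box of radius $r$ about $x$. The annulus $(a,b)$ about $x$ is $B_b(x)\setminus\operatorname{int}B_a(x)$. A circuit in an annulus is understood to surround the center.

A *level* is an integer $1\le t\le M$. At level $t$, a bin is black if $h(x)\ge t$ and white otherwise. Two connectivities are considered, each described by a triangulation of the unit squares of $\mathbb Z^2$.

- For *six-connectivity*, all unit squares are cut by parallel diagonals.
- For *eight/four connectivity*, each unit square receives a central vertex, which is always black and is joined to the four corners. Black bins are then eight-connected and white bins are four-connected.

In each triangle that has both colors, join the midpoints of the two edges whose ends differ in color. Within $D$ these segments form disjoint simple curves, which are closed or end on the frame. Discard the curves that surround only a central vertex. The others are the *level lines*. The *collar* of a line or arc $\gamma$ is the set of ends of the edges it crosses, and $|\gamma|$ is the number of bins in the collar. The construction has the following properties.

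**(L1)** The collar consists of a black path on one side and a white path on the other. No monochromatic path crosses a line of the same level. Each collar bin of a line is at distance one from a collar bin on the other side.

**(L2)** Whether a given curve is a level line, or an arc of one, is decided by the colors of its collar.

The set of bins inside a closed level line is a *shape*. It is an *upper shape* if the inner collar is black. These shapes are the level set components that avoid the frame, with their holes filled. For a line that ends on the frame, an FLST convention selects one side as a shape [15, 7]. Any rule for selecting sides is allowed here, and the lower bounds use closed lines only. Each level has at most $3N$ lines, so there are at most $6NM$ shapes. For a shape $G$ bounded by $\gamma$, put
$$I(G)=|\gamma|^2/|G| .$$

### 2.2. Meaningful families.

**Definition 2.1.** A family of disjoint shapes $G_1,\dots,G_q$ is *admissible* if $k(G_i)>\lambda|G_i|$ for all $i$ and $\sum_i|G_i|\le N/2$. With $G_0=\Lambda\setminus\bigcup_iG_i$, its score is
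$$W=MH_q=\sum_{i=0}^q k(G_i)\log\frac{k(G_i)}{\lambda|G_i|}.$$
The largest score of an admissible $q$-family is denoted by $W_q$, with $W_q=0$ if there is none.

The first condition is the definition of a mode in [10]. The second is added here to control the term $i=0$.

**Definition 2.2.** The threshold $\tau_q$ is the least $u\ge0$ for which the expected number of admissible $q$-families with $W>u$ is at most one.

Thus $e^{\tau_q}$ is the smallest multiplier $T\ge1$ for which the rule $Te^{-W}<1$ produces at most one false alarm on average.

Let $Q$ be the law of independent Poisson counts of mean $\lambda$ on $\mathbb Z^2$. The law $P$ is obtained by conditioning on $k(\Lambda)=M$, so
$$P(\mathcal E)\le e\sqrt M\,Q(\mathcal E)\tag{3}$$
for every event $\mathcal E$ determined by $\Lambda$. In the proofs, probabilities refer to $Q$ unless $P$ is named. An event is *negligible* if its probability is at most $e^{-c\ell^2}$. This property is preserved by (3) and by unions of polynomially many events.

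It is convenient to replace the entropy by the function
$$F(y,\mu)=\frac{y^2}{\mu+|y|},\qquad F(G)=F\big(k(G)-\lambda|G|,\ \lambda|G|\big).$$
This function is convex and homogeneous of degree one, hence subadditive. It decreases in $\mu$. By convexity and the inequality $F(3y,\mu)\le9F(y,\mu)$,
$$F(y_1+y_2+y_3,\mu)\le3\sum_jF(y_j,\mu).\tag{4}$$
For a Poisson variable $X$ of mean $\mu$, Bernstein's inequality gives
$$\Pr\big(F(X-\mu,\mu)\ge u\big)\le2e^{-u/2},\qquad \mathbb E\,e^{F(X-\mu,\mu)/4}\le3.\tag{5}$$

**Lemma 2.3.** *If $k(\Lambda)=M$, every admissible family satisfies*
$$\tfrac12\sum_{i=1}^qF(G_i)\le W\le C\ell\sum_{i=1}^qF(G_i).$$

*Proof.* Let $\phi(k,\mu)=k\log(k/\mu)-k+\mu$, so that $W=\sum_{i=0}^q\phi(k(G_i),\lambda|G_i|)$. Put $y=k-\mu$. The standard inequality $\phi\ge F(y,\mu)/2$ gives the lower bound. If $|y|\le\mu$, then $\phi\le y^2/\mu\le2F$. If $y>\mu\ge1$, then $\phi\le2y\log M\le4F\log M$. Finally, the excess $k(G_0)-\lambda|G_0|$ is minus the sum of the other excesses, and $|G_0|\ge\sum_{i\ge1}|G_i|$. Subadditivity therefore gives $F(G_0)\le\sum_{i\ge1}F(G_i)$. $\square$

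### 2.3. Percolation estimates.

Under $Q$, the coloring at level $t$ is site percolation with parameter $p_t=Q(h(x)\ge t)$. Let $p_c$ be the critical probability for black paths, which is $1/2$ for six-connectivity. Poisson atoms are at most $C\lambda^{-1/2}$, so
$$\Delta:=\min_t|p_t-p_c|\le C\lambda^{-1/2}.\tag{6}$$

Let $\mathcal A(x,r)$ be the event that a black path and a white path join neighbors of $x$ to $\partial B_r(x)$. Equivalently, a level line of the whole plane runs from an edge at $x$ to $\partial B_r(x)$. Its probability at parameter $p$ is the two-arm probability $\pi_p(r)$. Define
$$\Psi(s)=\max\Big\{1,\ \max_t\,\max_{1\le r\le s}\ r\,\pi_{p_t}(r)\Big\},$$
where $r$ ranges over integers. Besides the Harris inequality, three published facts will be used.

**(P1)** *Russo–Seymour–Welsh theory* [20], [12, Chapter 6], [17, Theorem 2]. For $a>0$ and an integer $\kappa\ge1$ there is $b>0$ with the following property, for all $p$, all integers $u\ge1$ and either color. If a $u\times\kappa u$ rectangle is crossed in the short direction with probability at least $a$, then it is crossed in the long direction with probability at least $b$. At $p_c$ the hypothesis holds for both colors, uniformly in $u$. By monotonicity, an annulus $(u,2u)$ contains a monochromatic circuit with probability at least $c$, for every $p$.

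**(P2)** *Exponents for six-connectivity* [13, 14, 21]; see [17] and the summary in [3, Section 2.2]. There is an integer length $\xi(p)=|p-1/2|^{-4/3+o(1)}$, bounded when $p$ stays away from $1/2$, such that $\pi_p(r)\le Ce^{-cr/\xi(p)}$. For $p\in[0.1,0.9]$ and scales up to $\min\{\xi(p),L\}$, the following also hold:

- both colors satisfy the hypothesis of (P1) uniformly;
- $\pi_p(r)=r^{-1/4}L^{o(1)}$;
- an annulus $(s,r)$ is crossed in a given color with probability $(s/r)^{5/48}L^{o(1)}$.

**(P3)** *Roughness* [1, Theorem 1.3 and (1.21)]. There is $\delta>0$ such that, at $p_c$ and with probability tending to one as $r\to\infty$, every black path crossing a box of side $3r$ has at least $r^{1+\delta}$ bins. The hypothesis (H2) of [1] follows from (P1) and independence.

### 2.4. Good squares.

For a power of two $s\le L$, tile $\mathbb Z^2$ by blocks of $s\times s$ bins, with the tilings nested. From now on, a *square* is such a block that meets $\Lambda$. For a square $B$ of side $s$, let $B^+$ be the set of points within distance $3s$ of $B$. It contains $49s^2$ lattice points.

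**Lemma 2.4.** *At a fixed level, let $V$ be the number of $x\in B$ for which $\mathcal A(x,s)$ holds. For every integer $n\ge2$,*
$$\mathbb E\,[V(V-1)\cdots(V-n+1)]\le\big(Cns\Psi(s)\sqrt\ell\,\big)^n.$$

An arc of a level line in $D$ is *active in $B$* if it runs from an edge at some $x\in B$ to its first point on $\partial B_s(x)$. The bin $x$, and any shape bounded by that line, are then also called active in $B$.

**Definition 2.5.** A square $B$ of side $s$ is *good* if the following hold at every level.

1. At most $s\Psi(s)\ell^3$ bins are active in $B$.
2. If $s>\ell^3$, then for each active arc and each color, a path of that color joins the collar of the arc to a circuit of that color. The circuit surrounds at least $s^2/\ell^6$ bins and does not surround the arc. The path and the circuit lie in $B^+\cap D$.

Otherwise $B$ is *bad*.

Goodness depends only on the counts in $B^+$.

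**Lemma 2.6.** *The event that a given square is bad is negligible.*

A level line cannot cross a monochromatic circuit. The bins surrounded by the two circuits in condition 2 therefore lie on the two sides of the line. Hence, if $B$ is good,
$$|G\cap B^+|\ge s^2/\ell^6\quad\text{for every shape $G$ active in $B$}.\tag{7}$$
For $s\le\ell^3$ this follows from (L1) instead. In particular,
$$\text{at most $49\ell^6$ disjoint shapes are active in a good square.}\tag{8}$$

## 3. The optimal number of tests.

**Theorem 3.1.** *There are constants $c_0,C>0$ such that the following holds for both connectivities. If $L$ is large, $N\le M\le N^A$ and $1\le q\le c_0N$, then*
$$\ell^{-C}\,q\,\Psi(L/\sqrt q)^2\ \le\ \tau_q\ \le\ \ell^{C}\,q\,\Psi(L/\sqrt q)^2 .$$
*The same bounds hold for $W_q$ with $P$-probability at least $1-e^{-c\ell^2}$.*

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1.*

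1. *For six-connectivity, (2) holds uniformly in $M$ and $q$. In particular, $\tau_q=N^{3/4+o(1)}q^{1/4}$ if $M\ge N^{7/4}$ or $\Delta\le N^{-3/8}$.*
2. *For eight/four connectivity, there is $\delta>0$ such that*
$$\ell^{-C}q\,\min\{N/q,\ \Delta^{-2}\}^{\delta}\le\tau_q\le\ell^{C}q\,(N/q)^{1-\delta}.$$

For both connectivities, the value of $\log T_q$ in (1) therefore exceeds $\tau_q$ by a power of $N$. By (6), the value obtained from the rectangle count falls short by a power of $N$ whenever $M/N$ and $N/q$ are both at least a fixed power of $N$.

### 3.1. The upper bound.

The first lemma reduces the score to geometry.

**Lemma 3.3.** *Except with probability $e^{-cq\ell^2}$, all families of $q$ disjoint shapes satisfy*
$$\sum_iF(G_i)\le C\ell^4\Big(q+\sum_iI(G_i)\Big).$$

*Proof.* Call $x\in\Lambda$ *wild* if $|h(x)-\lambda|>\ell^2\sqrt\lambda$. Let $Y$ be the sum of $F(\{x\})$ over the wild bins. A wild bin has $F(\{x\})\ge\ell^2/2$, so (5) gives $\mathbb Ee^{Y/4}\le(1+Ce^{-\ell^2/8})^N\le2$. Thus $Y\le q\ell^2$ except with probability $2e^{-q\ell^2/4}$.

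Now fix $q$ levels, $q$ curves $\gamma_i$, and disjoint sides $G_i$ of these curves. Let $G_i^\circ$ consist of the bins of $G_i$ at distance at least two from $\Lambda\setminus G_i$. Every other bin of $G_i$ is within distance one of a collar bin of $\gamma_i$, so $|G_i\setminus G_i^\circ|\le9|\gamma_i|$.

By (L1), the sets $G_i^\circ$ avoid all $q$ collars. By (L2), their counts remain independent Poisson variables when the curves are conditioned to be level lines. With $F(\emptyset)=0$, inequality (5) shows that $\sum_iF(G_i^\circ)>q\ell^2$ has conditional probability at most $3^qe^{-q\ell^2/4}$. The probabilities of the conditioning events sum to at most $(6NM)^q$. Hence $\sum_iF(G_i^\circ)\le q\ell^2$ for all families, except with probability $e^{-cq\ell^2}$.

Split $G_i$ into $G_i^\circ$, the remaining wild bins, and the rest. The excess of the third part is at most $9|\gamma_i|\ell^2\sqrt\lambda$ in absolute value. Inequality (4) and subadditivity give
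$$\sum_iF(G_i)\le3\Big(\sum_iF(G_i^\circ)+Y+81\ell^4\sum_iI(G_i)\Big).\qquad\square$$

At the probability scale $e^{-cq\ell^2}$, bad squares cannot be excluded. The next proof removes them by a stopping time subdivision of Calderón–Zygmund type.

**Lemma 3.4.** *Except with probability $e^{-cq\ell^2}$, all families of $q$ disjoint shapes satisfy*
$$\sum_iI(G_i)\le Cq\,\ell^{20}\,\Psi(L/\sqrt q)^2.$$

*Proof.* The squares of a given side fall into 64 classes, within each of which the sets $B^+$ are disjoint. By Lemma 2.6 and independence, the probability that $64q$ of them are bad is at most $64(Ne^{-c\ell^2})^q$. It may therefore be assumed that fewer than $64q$ squares of each side are bad.

Let $w$ be the largest power of two with $w\le L/\sqrt q$, and let $d_i$ be the diameter of the line $\gamma_i$ bounding $G_i$. If $d_i<4$, then $I(G_i)\le C$, and this shape can be set aside. Otherwise let $s_i$ be the largest power of two not exceeding $\min\{w,d_i/4\}$. Every collar bin of $\gamma_i$ is active in each square of side at most $s_i$ that contains it, and so is $G_i$.

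Start with the squares of side $s_i$ that meet the collar of $\gamma_i$. Replace each bad one by those of its four quarters that meet the collar, and repeat. Squares of side one are good, so the process ends with a cover $\mathcal B_i$ of the collar bins by good squares.

By condition 1 and (7), a square $B\in\mathcal B_i$ contains at most $\Psi(w)\ell^6|G_i\cap B^+|^{1/2}$ collar bins. Each bin lies in $B^+$ for at most $C\ell$ squares $B$. The Cauchy–Schwarz inequality gives
$$|\gamma_i|^2\le\Psi(w)^2\ell^{12}\,|\mathcal B_i|\sum_{B\in\mathcal B_i}|G_i\cap B^+|\le C\Psi(w)^2\ell^{13}\,|\mathcal B_i|\,|G_i|.\tag{9}$$

It remains to count squares. There are at most $Cq$ of side $w$. Each shape with $s_i<w$ has $d_i<8s_i$, and so has at most $C$ starting squares. Every other square used is a quarter of a bad square, and there are at most $Cq\ell$ of those. By (8), each square belongs to at most $49\ell^6$ of the covers. Hence $\sum_i|\mathcal B_i|\le Cq\ell^7$, and (9) completes the proof. $\square$

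Lemmas 2.3, 3.3 and 3.4, together with (3), show that
$$W_q\le Cq\,\ell^{25}\,\Psi(L/\sqrt q)^2$$
except with $P$-probability $e^{-cq\ell^2}$. There are at most $(6NM)^q$ families, so the expected number with a larger score is below one. This proves the upper bounds in Theorem 3.1.

### 3.2. The lower bound.

The next lemma shows that a long boundary forces a large score.

**Lemma 3.5.** *Let $p_t\in[0.1,0.9]$. Outside a negligible event, every upper shape $G$ at level $t$ with $I(G)\ge\ell^5$ satisfies $k(G)>\lambda|G|$ and $F(G)\ge cI(G)$.*

*Proof.* Let $g(p)$ be the integral over $[0,p]$ of the decreasing rearrangement of $h(x)-\lambda$. This function is concave and vanishes at $0$ and $1$. Its maximum is $\frac12\mathbb E|h(x)-\lambda|\ge c\sqrt\lambda$. A black bin therefore has conditional mean $\lambda+g(p_t)/p_t\ge\lambda+c\sqrt\lambda$.

Condition a closed curve $\gamma$ to be a level line with black inner collar. By (L1) and (L2), the counts inside are independent, at least $|\gamma|/9$ of them are conditioned to be black, and the others are unconditioned. The variables $(h(x)-\lambda)/\sqrt\lambda$ have uniformly exponential tails. Bernstein's inequality gives
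$$k(G)-\lambda|G|\ge c\sqrt\lambda\,|\gamma|-\ell^2\sqrt{\lambda|G|},$$
except with conditional probability $e^{-c\ell^2}$. The probabilities of the conditioning events sum to at most $3N$. When $I(G)\ge\ell^5$, the right side is at least $c\sqrt\lambda|\gamma|/2$. Since $|\gamma|\le9|G|$, it follows that $F(G)\ge cI(G)$. $\square$

It suffices to find, outside a negligible event, $q+1$ disjoint shapes that cover at most $N/2$ bins, have positive excess, and satisfy $F(G)\ge\ell^{-C}\Psi(L/\sqrt q)^2$. By Lemma 2.3 they give at least two admissible $q$-families with the required score. Both lower bounds then follow.

*Case 1: $\Psi(L/\sqrt q)\le\ell^{12}$.* Take $t=\lceil\lambda+\sqrt\lambda\rceil$, so that $c\le p_t\le1/2$. A black bin surrounded by eight white bins is a shape with positive excess and $F\ge1/2$. Disjoint $3\times3$ blocks provide at least $N/10$ independent trials. For small $c_0$, at least $2c_0N$ of them succeed, except with probability $e^{-cN}$.

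*Case 2: $\Psi(L/\sqrt q)>\ell^{12}$.* Put $\rho=L/(\ell^2\sqrt q)$ and $\psi=\Psi(\rho)$. Since $\pi_p$ is nonincreasing,
$$\psi\ge\Psi(L/\sqrt q)/(2\ell^2)\ge\ell^{10}/2.$$
Choose $p=p_t$ and $r\le\rho$ with $r\pi_p(r)=\psi$. In particular $r\ge\psi$. Counting paths shows that $r\pi_p(r)\le C$ when $p\notin[0.1,0.9]$, so $p\in[0.1,0.9]$.

Let $s$ be the power of two in $(r/16,r/8]$, and let $a$ be the probability of a white crossing of the annulus $(2s,3s)$. Independence and the definition of $\psi$ give
$$\psi/r=\pi_p(r)\le a\,\pi_p(s)\le a\psi/s.$$
Thus $a\ge1/16$. By (P1), this annulus contains a white circuit with probability at least $c$.

Let $\mathcal A'(x)$ be the event that the following all exist:

- a black path from a neighbor of $x$ to $\partial B_s(x)$;
- a white path from a neighbor of $x$ to $\partial B_{4s}(x)$;
- a white circuit in the annulus $(2s,3s)$ about $x$.

Given the colors in $B_s(x)$, the first event is decided and the other two are decreasing. The Harris inequality, applied conditionally as in [13], yields
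$$Q(\mathcal A'(x))\ge c\,\pi_p(4s)\ge c\psi/s.\tag{10}$$

Suppose that $\mathcal A'(x)$ holds and $B_{4s}(x)\subset D$. Adding $x$ to the path of its own color gives an edge at $x$ that joins the two paths. The level line through this edge cannot cross the white circuit, so it is closed and lies in $B_{3s}(x)$. The white path is outside it and the black path is inside. It therefore bounds an upper shape $G(x)$ with at most $Cs^2$ bins. Both $x$ and $G(x)$ are active in the square $B$ of side $s$ that contains $x$.

For $x,x'\in B$, the shapes $G(x)$ and $G(x')$ are equal or disjoint. Indeed, if one line surrounded the other, the white path of the inner line would cross the outer line.

Let $Z$ count the $x\in B$ for which $\mathcal A'(x)$ holds. Inequality (10) gives $\mathbb EZ\ge cs\psi$, and Lemma 2.4 gives $\mathbb EZ^2\le Cs^2\psi^2\ell$. By the Paley–Zygmund inequality, $Z\ge cs\psi$ with probability at least $c/\ell$.

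There are at least $c(L/s)^2\ge cq\ell^4$ squares whose $4s$-neighborhoods are disjoint and lie inside the left half of $D$. Outside a negligible event, all are good and at least $q+1$ of them have $Z\ge cs\psi$. By (8), each of the latter yields a shape with $|\gamma|\ge cs\psi/\ell^6$. For this shape,
$$I(G)\ge c\psi^2/\ell^{12}\ge\ell^5 .$$
Lemma 3.5 completes the proof of Theorem 3.1. $\square$

### 3.3. The exponents.

*Proof of Corollary 3.2.* For six-connectivity, apply (P2) with $\xi=\xi(p)$ and $r\le L$. Parameters outside $[0.1,0.9]$ contribute at most a constant to $\Psi$. For the others, there are three ranges:

- if $r\le\xi$, then $r\pi_p(r)=r^{3/4}L^{o(1)}$;
- if $\xi<r\le\xi\ell^2$, then $r\pi_p(r)\le\ell^2\xi\pi_p(\xi)$;
- if $r>\xi\ell^2$, then $r\pi_p(r)\le1$.

Consequently
$$\Psi(s)=\min\{s^{3/4},1/\Delta\}\,L^{o(1)},\qquad1\le s\le L.\tag{11}$$
Together with (6), this proves part 1.

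For part 2, monochromatic circuits in disjoint annuli give $\pi_p(r)\le Cr^{-\delta}$ for all $p$. Hence $\Psi(s)\le Cs^{1-\delta}$.

For the other direction, take a box of side $3r$ with $r$ large. At $p_c$, with probability at least $c$, the top third has a black horizontal crossing, the bottom third has a white one, and the conclusion of (P3) holds. A level line then crosses the box, and at least $r^{1+\delta}$ bins of its collar satisfy $\mathcal A(x,r)$. The laws of the box at $p$ and $p_c$ differ by at most $Cr|p-p_c|$ in total variation. Therefore $r\pi_p(r)\ge cr^\delta$ whenever $r|p-p_c|$ is below a small constant. It follows that $\Psi(s)\ge c\min\{s,1/\Delta\}^\delta$. $\square$

## 4. Families of siblings.

This section uses six-connectivity. The rule at the frame is assumed to make any two shapes nested or disjoint, as in the FLST. With $\Lambda$ as the root, the shapes then form a tree. Define $W_q^{\rm sib}$ and $\tau_q^{\rm sib}$ as in Section 2.2, using only admissible families whose members have the same parent.

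The sampling is called *critical* if $\lambda$ stays bounded and $\Delta\le N^{-1/2}$. An example is $M=\lceil\lambda_*N\rceil$, where $\lambda_*\approx1.678$ solves $(1+\lambda_*)e^{-\lambda_*}=1/2$. Constants may now depend on the bound for $\lambda$ and on the exponents fixed below.

**Theorem 4.1.** *Assume six-connectivity and critical sampling, and let $q=\lceil N^\theta\rceil$ with $0<\theta<91/96$ fixed. Then*

1. *$W_q^{\rm sib}=N^{3/4+o(1)}q^{19/91}$ with $P$-probability tending to one;*
2. *$\tau_q^{\rm sib}=N^{3/4+o(1)}q^{1/4}$.*

### 4.1. Siblings and clusters.

Let $t_*$ be the level that attains $\Delta$. Colors and clusters refer to this level. Since $\xi(p_{t_*})\ge L$, the estimates in (P2) hold at all relevant scales. At the other levels $\xi(p_t)\le C$. Call a line of another level *exceptional* if its diameter exceeds $\ell^3/2$. The existence of an exceptional line is negligible.

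Call a shape *large* if its line has diameter at least $\ell^3$. For a cluster $K$ that avoids the frame, let $\hat K$ be the shape obtained by filling its holes. Distinct clusters give distinct shapes.

**Lemma 4.2.** *Let $G$ be a large shape bounded by a closed line of level $t_*$. Suppose that the cluster $K$ of its outer collar avoids the frame, and that no exceptional line bounds a subset of $\hat K$. Then $\hat K$ is the parent of $G$.*

*Proof.* The shape $\hat K$ properly contains $G$. A shape $H$ with $G\subsetneq H\subset\hat K$ contains no bin of the frame, so its line is closed. This line has diameter above $\ell^3/2$, and hence has level $t_*$. It surrounds the outer collar of $G$, and therefore all of $K$. Thus $H=\hat K$. $\square$

Call two squares of side $s$ at distance $d$ *linked* if each is within distance one of a monochromatic path of diameter at least $d$. When $d\ge10s$, this requires crossings of two disjoint annuli $(2s,\lfloor d/3\rfloor)$. By (P2), its probability is at most $(1+d/s)^{-5/24}L^{o(1)}$. Summing over the squares that meet a box of radius $R$, where $s\le R\le L$, gives
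$$\mathbb E\,\#\{\text{linked pairs}\}\le(R/s)^{91/24}L^{o(1)}.\tag{12}$$

**Lemma 4.3.** *Let $s$ and $R$ be powers of two with $L^c\le s\le R/4$, and suppose that $B_{6R}(z)\subset D$. There are numbers*
$$n=(R/s)^{91/48}L^{-o(1)},\qquad v=s^{3/2}L^{-o(1)}$$
*for which the following event $\mathcal E(z)$ has probability at least $L^{-o(1)}$: the interior of $B_{2R}(z)$ contains the lines of at least $n$ disjoint upper shapes of level $t_*$, each with $I(G)\ge v$ and with its outer collar joined to $\partial B_{4R}(z)$ by a white path.*

*Proof.* Call $x\in B_R(z)$ *marked* if $\mathcal A'(x)$ holds and a white path crosses the annulus $(2s,5R)$ about $x$. That path meets the white circuit in $\mathcal A'(x)$. The shapes $G(x)$ of marked bins therefore have the required white connection, and they are equal or disjoint.

Let $Z$ be the number of marked bins. The argument for (10), combined with (P2), gives
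$$\mathbb EZ\ge R^2s^{-1/4}(s/R)^{5/48}L^{-o(1)}=(R/s)^{91/48}s^{7/4}L^{-o(1)}.$$
Let $Y$ be the number of squares of side $s$ that contain a marked bin. Any two of them are linked, so (12) bounds $\mathbb EY^2$. By (11), a good square contains at most $s^{7/4}L^{o(1)}$ marked bins. Hence $\mathbb EZ^2\le(\mathbb EZ)^2L^{o(1)}$, and the event $Z\ge\mathbb EZ/2$ has probability $\sigma\ge L^{-o(1)}$.

By Markov's inequality, with probability at least $\sigma/3$ this event occurs, all squares are good, and
$$Y\le(2\,\mathbb EY^2/\sigma)^{1/2}\le(R/s)^{91/48}L^{o(1)}.$$
By (8), there are then at most $49\ell^6Y$ shapes $G(x)$. Those arising from fewer than $Z/(98\ell^6Y)$ marked bins account for at most $Z/2$ marked bins. The marked bins of any one shape lie in boundedly many squares, so they number at most $s^{7/4}L^{o(1)}$. At least $(R/s)^{91/48}L^{-o(1)}$ shapes therefore have $|\gamma|\ge s^{7/4}L^{-o(1)}$. Each of them has at most $Cs^2$ bins. $\square$

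The event $\mathcal E(z)$ depends only on $B_{4R}(z)$. Given the colors in $B_{2R}(z)$, it is decreasing.

### 4.2. The typical score.

*Proof of Theorem 4.1, part 1.* Fix a small $\eta>0$. For the lower bound, take $R\asymp L^{1-\eta}$ and $s\asymp L^{1-2\eta}q^{-48/91}$. Since $\theta<91/96$, Lemma 4.3 applies, and $n\ge q$.

Add to $\mathcal E(z)$ a white circuit in the annulus $(3R,4R)$ and a black circuit in the annulus $(5R,6R)$. By the conditional Harris inequality and independence, the probability remains at least $L^{-o(1)}$. There are $cL^{2\eta}$ disjoint boxes in which to try, so one succeeds outside a negligible event. In that box, the outer collars of $q$ shapes lie in one white cluster that avoids the frame. By Lemmas 4.2, 3.5 and 2.3, these shapes are admissible siblings with score at least
$$cqv=L^{3/2-3\eta-o(1)}q^{19/91}.$$

For the upper bound, consider the following event: for every power of two $s\le L$, each cluster in $D$ meets at most $(L/s)^{91/48}L^\eta$ squares of side $s$, and so does the union of the clusters that touch the frame.

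This event has $Q$-probability tending to one, by Markov's inequality. For a single cluster, use (12), since any two squares that it meets are linked. For the union, a square at distance $js$ from the frame is joined to it with probability at most $(1+j)^{-5/48}L^{o(1)}$, and these probabilities sum to at most $(L/s)^{91/48}L^{o(1)}$.

The same event has $P$-probability tending to one. Indeed, $t_*\ge2$ because $\lambda\ge1$. Given the coloring, the counts are therefore independent integer variables whose atoms are at most $1-c$. By the Kolmogorov–Rogozin inequality [19], the sum of $N$ such variables has atoms at most $C/\sqrt N$. Since $Q(k(\Lambda)=M)\ge c/\sqrt N$, each coloring is at most $C$ times as likely under $P$ as under $Q$.

Assume in addition that all squares are good and that there is no exceptional line. Take $q$ siblings whose lines have diameters $d_1\ge\dots\ge d_q$. By Lemma 4.2, there is one cluster such that the collar of every large sibling meets either that cluster or a cluster touching the frame. Applying (8) with $d_i/8<s\le d_i/4$ gives $i\le(L/d_i)^{91/48}L^{2\eta}$ whenever $d_i\ge\ell^3$. Hence
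$$d_i\le L^{1+2\eta}\,i^{-48/91}.$$
This also holds when $d_i<\ell^3$, because $\theta<91/96$.

For $d_i\ge4$, the collar of $G_i$ meets boundedly many squares of side $s$. Condition 1 of Definition 2.5, (7) and (11) then give $I(G_i)\le d_i^{3/2}L^{o(1)}$. Smaller shapes have $I(G_i)\le C$. Therefore
$$\sum_iI(G_i)\le L^{3/2+4\eta}\sum_{i\le q}i^{-72/91}\le CL^{3/2+4\eta}q^{19/91}.$$
Since $q\le L^{3/2}q^{19/91}$, Lemmas 3.3 and 2.3 complete the proof. $\square$

### 4.3. The expected number of false alarms.

A rare histogram contains so many high scoring families that it dominates the expectation.

*Proof of Theorem 4.1, part 2.* The upper bound follows from Corollary 3.2. For the lower bound, fix a small $\eta>0$. Choose a perfect square $m\asymp qL^{-\eta}$, and take $R\asymp L/\sqrt m$ and $s\asymp RL^{-\eta}$. In Lemma 4.3 these choices give
$$mn\ge2q,\qquad qv\ge N^{3/4}q^{1/4}L^{-\eta}.$$

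Place points $z_1,\dots,z_m$ on a square grid of spacing $20R$. Choose the constant in $R$ so that all boxes $B_{6R}(z_i)$ lie within $L/20$ of the center of $D$. Let $\mathcal N$ be the intersection of the following events:

- each $\mathcal E(z_i)$;
- a white circuit in the annulus $(3R,4R)$ about each $z_i$;
- for each pair of neighboring grid points, a white lengthwise crossing of a rectangle of width $R$ that joins their boxes of radius $3R$;
- a black circuit about the center of $D$, at distance between $L/8$ and $L/5$.

Each of these events has probability at least $L^{-1}$, and the last is independent of the others. Given the colors in all the boxes $B_{2R}(z_i)$, the others are decreasing. Moreover, only $\mathcal E(z_i)$ depends on the $i$th of these boxes. Let $\mathcal N_1$ be obtained by omitting $j$ events from the intersection. The conditional Harris inequality and the independence of the boxes give
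$$Q(\mathcal N)\ge L^{-j}Q(\mathcal N_1).\tag{13}$$
In particular, $Q(\mathcal N)\ge L^{-Cm}$.

Suppose that an event $\mathcal F$ is determined by the counts in a box of radius $2R$. Only boundedly many of the listed events involve that box. Omitting them in (13) shows that
$$Q(\mathcal F\mid\mathcal N)\le L^CQ(\mathcal F).$$
Negligible local events thus remain negligible given $\mathcal N$. This applies to failures of Lemma 3.5 in the boxes $B_{2R}(z_i)$. It also applies to the events $\mathcal A(x,\lfloor\ell^3/5\rfloor)$ at levels other than $t_*$, for $x$ within $L/5$ of the center.

Remove all these events from $\mathcal N$. The remaining event $\mathcal N'$ has probability at least $L^{-Cm}$, and is determined by the set $\Lambda'$ of bins within $L/4$ of the center.

On $\mathcal N'$, the outer collars of $2q$ disjoint shapes lie in one white cluster inside the black circuit. By Lemma 4.2 these shapes are siblings. When $k(\Lambda)=M$, they give $\binom{2q}{q}\ge2^q$ admissible families, each with score at least $cqv$.

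It remains to pass to $P$. By (5), the event $|k(\Lambda')-\lambda|\Lambda'||>\ell\sqrt{Nm}$ has probability at most $2e^{-cm\ell^2}$, which is less than $Q(\mathcal N')/2$. For every other value of $k(\Lambda')$, Stirling's formula shows that the remaining bins bring the total to $M$ with probability at least $e^{-Cm\ell^2}$. Hence $P(\mathcal N')\ge e^{-Cm\ell^2}$.

The expected number of admissible sibling families with score at least $cqv$ is therefore at least $2^qe^{-Cm\ell^2}$. This tends to infinity, because $m\asymp qL^{-\eta}$. Since $\eta$ was arbitrary, the theorem follows. $\square$

## 5. Conclusions.

For polynomial sample sizes and admissible families of at most $c_0N$ shapes, the logarithm of the smallest valid number of tests has been determined up to a power of $\log N$. For densely sampled six-connected histograms it equals $N^{3/4+o(1)}q^{1/4}$. This is a large saving over counting all sets without holes, and no valid multiplier can improve the exponent. The dependence on $q$ is also strongly sublinear, unlike that of the logarithm of the binomial multiplier in (1).

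Three questions are left open. The first is the value of the exponents for eight/four connectivity, which Theorem 3.1 reduces to the two-arm probability of that lattice. The second is the treatment of families that cover more than half of the bins. The third is the behavior of sibling families away from bounded critical sampling rates.

## Appendix.

### A.1. Proof of Lemma 2.4.

The use of disjoint boxes to bound moments of arm counts goes back to [16, 4]. The maximum in the definition of $\Psi$ allows a short version that is valid for every $p$.

Take distinct points $x_1,\dots,x_n\in B$, and let $d_i$ be the distance from $x_i$ to the nearest other point. The boxes of radii $\lfloor(d_i-1)/2\rfloor$ about these points are disjoint. If $d_i\ge3$, the two-arm event in the $i$th box has probability at most $4\Psi(s)/d_i$. If $d_i\le2$, this bound exceeds one. The factorial moment is therefore at most
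$$(4\Psi(s))^n\sum_{x_1,\dots,x_n}\prod_id_i^{-1}.$$

Map each index to that of its nearest point, breaking ties by a fixed order on unordered pairs. All cycles of this map have length two, and there are at most $n^n$ maps. For a fixed map, sum over the points that are not on cycles, starting from the leaves. Each contributes at most $\max_y\sum_{x\ne y}|x-y|^{-1}\le Cs$. Each cycle then contributes at most $\sum_{x\ne y}|x-y|^{-2}\le Cs^2\ell$, where both points are summed. The result follows. $\square$

### A.2. Proof of Lemma 2.6.

It suffices to treat one level. Lemma 2.4 with $n=\ell^2$ shows that condition 1 fails with probability at most $(C/\sqrt\ell)^{\ell^2}$.

For condition 2, let $s>\ell^3$ and $u=\lceil s/\ell^3\rceil$. The argument is written for black, and is the same for white.

An active arc contains a subarc $\beta$ that crosses a lattice strip of width $s-1$ and meets the edges of the strip only at its ends. This subarc lies in $D$, within distance $s$ of $B$. There are at most $Cs^2$ choices for its first edge and direction, and these determine $\beta$ from the coloring. Fix one choice. Assume that the strip is vertical and that the black collar is above $\beta$, since the other cases are alike. Let $a$ be a small absolute constant.

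*Case 1: a $u\times3u$ rectangle has a short black crossing with probability below $a$.* Cover the plane by tiles of side $u$. The black collar of $\beta$ meets a self-avoiding chain of $m=\lfloor\ell^3/4\rfloor$ touching tiles. For each tile, it crosses one of the four surrounding $u\times3u$ rectangles in the short direction. At least $m/16$ of these events involve disjoint sets of bins. For small $a$, the probability that $\beta$ exists is therefore at most
$$Cs^2\,8^m(4a)^{m/16}\le Cs^2e^{-m}.$$

*Case 2: the crossing probability is at least $a$.* Let $\mathcal C(z)$ be the event that the annuli $(u,2u)$ and $(4u,5u)$ about $z$ contain black circuits, and that the annulus $(u,5u)$ has a black crossing. By (P1) and the Harris inequality, its probability is at least $c$.

Choose $m\ge c\ell^3$ vertical lattice lines in the strip, at distance at least $50u$ from each other and from its edges. Let $y_j$ be the point where the $j$th line meets the top of the frame. Call that line *safe* if $\beta$ avoids $B_{8u}(y_j)$.

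A monochromatic circuit in the annulus $(8u,16u)$ about $y_j$, in the coloring of the whole plane, makes the line safe. These circuits occur independently, each with probability at least $c$. Except with probability $e^{-cm}$, there are thus at least $cm$ safe lines whenever $\beta$ exists.

The rest is a form of the classical argument that conditions on an explored crossing [20, 12]. Fix a value of $\beta$ with at least $cm$ safe lines, and condition on it. On each safe line, let $z_j$ be the highest lattice point for which $B_{3u}(z_j)$ meets $\beta$. Then $B_{2u}(z_j)$ lies above $\beta$. By safety, $B_{5u}(z_j)$ lies below the top of the frame, so its part above $\beta$ is contained in $B^+\cap D$.

Resample the bins in the collar of $\beta$ independently. By (L2), the new coloring has the original product law. The boxes $B_{5u}(z_j)$ are disjoint, so some $\mathcal C(z_j)$ holds in the new coloring, except with probability $e^{-cm}$.

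The arc $\beta$ crosses the larger circuit of this event. Hence a black path of the new coloring leads from the smaller circuit to an edge crossed by $\beta$. Stop the path at the first such edge. The stopped path and the smaller circuit lie above $\beta$. Every resampled bin above $\beta$ was originally black, so both are black in the original coloring. The circuit surrounds at least $u^2\ge s^2/\ell^6$ bins and does not surround $\beta$.

In both cases, condition 2 fails with probability at most $Cs^4e^{-c\ell^3}$. A union bound over the $M$ levels completes the proof. $\square$

## REFERENCES

[1] M. Aizenman and A. Burchard, *Hölder regularity and dimension bounds for random curves*, Duke Math. J., **99** (1999), 419–453.

[2] E. Arias-Castro and G. R. Grimmett, *Cluster detection in networks using percolation*, Bernoulli, **19** (2013), 676–719.

[3] J. van den Berg and P. Nolin, *Near-critical percolation with heavy-tailed impurities, forest fires and frozen percolation*, arXiv:1810.08181.

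[4] C. Borgs, J. T. Chayes, H. Kesten and J. Spencer, *Uniform boundedness of critical crossing probabilities implies hyperscaling*, Random Structures Algorithms, **15** (1999), 368–413.

[5] F. Cao, J. Delon, A. Desolneux, P. Musé and F. Sur, *A unified framework for detecting groups and application to shape recognition*, J. Math. Imaging Vision, **27** (2007), 91–119.

[6] J. Cardy and R. M. Ziff, *Exact results for the universal area distribution of clusters in percolation, Ising and Potts models*, J. Stat. Phys., **110** (2003), 1–33.

[7] V. Caselles and P. Monasse, "Geometric Description of Images as Topographic Maps," Springer, 2010.

[8] D. Coupier, A. Desolneux and B. Ycart, *Image denoising by statistical area thresholding*, J. Math. Imaging Vision, **22** (2005), 183–197.

[9] A. Desolneux, L. Moisan and J.-M. Morel, "From Gestalt Theory to Image Analysis," Springer, 2008.

[10] A. Flenner, G. A. Hewer and C. S. Kenney, *Two dimensional histogram analysis using the Helmholtz principle*, Inverse Probl. Imaging, **2** (2008), 485–525.

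[11] C. Garban, G. Pete and O. Schramm, *Pivotal, cluster and interface measures for critical planar percolation*, J. Amer. Math. Soc., **26** (2013), 939–1024.

[12] H. Kesten, "Percolation Theory for Mathematicians," Birkhäuser, 1982.

[13] H. Kesten, *Scaling relations for 2D-percolation*, Comm. Math. Phys., **109** (1987), 109–156.

[14] G. F. Lawler, O. Schramm and W. Werner, *One-arm exponent for critical 2D percolation*, Electron. J. Probab., **7** (2002), paper 2.

[15] P. Monasse and F. Guichard, *Fast computation of a contrast-invariant image representation*, IEEE Trans. Image Process., **9** (2000), 860–872.

[16] B. G. Nguyen, *Typical cluster size for two-dimensional percolation processes*, J. Stat. Phys., **50** (1988), 715–726.

[17] P. Nolin, *Near-critical percolation in two dimensions*, Electron. J. Probab., **13** (2008), 1562–1623.

[18] G. P. Patil and C. Taillie, *Upper level set scan statistic for detecting arbitrarily shaped hotspots*, Environ. Ecol. Stat., **11** (2004), 183–197.

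[19] B. A. Rogozin, *An estimate for concentration functions*, Theory Probab. Appl., **6** (1961), 94–97.

[20] L. Russo, *On the critical percolation probabilities*, Z. Wahrsch. Verw. Gebiete, **56** (1981), 229–237.

[21] S. Smirnov and W. Werner, *Critical exponents for two-dimensional percolation*, Math. Res. Lett., **8** (2001), 729–744.
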